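# How Many Peeks Does Arc Consistency Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peek arc consistency fixes the value of one variable and then runs arc consistency. We ask how many variables must be fixed at the same time for this test to detect every unsatisfiable instance over a given constraint language. For every finite language, the answer is either a constant or linear in the number $n$ of variables. We give a decidable algebraic characterization of the first case. We deduce that, over a finite language, the smallest refutations by binary backtracking with arc consistency have worst-case size $O(1)$, $\Theta(n)$, or $2^{\Theta(n)}$. The constant-or-linear dichotomy extends to $\omega$-categorical languages of bounded width. It also extends to all languages first-order definable in $(\mathbb Q,<)$, where we determine the constant exactly. Finally, solvability with constantly many peeks is preserved by primitive positive constructions, whereas solvability with one peek is not.

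## 1 Introduction

**Background.** An instance of the constraint satisfaction problem (CSP) asks whether values can be given to variables so that a list of constraints holds. The relations allowed in the constraints form the *constraint language*. Our languages have finitely many relations, and we call a language *finite* if its domain is finite too.

Arc consistency is a fast but incomplete test for unsatisfiability, and a common way to strengthen it is to fix some variables first. Bodirsky and Chen [8] studied the simplest such method, *peek arc consistency* (PAC). It rejects an instance if, for some variable, every value makes arc consistency fail. They showed that a single peek suffices for 2-SAT, for the point algebra, and for a language of set constraints, and they characterized the languages for which it suffices. Chen, Dalmau and Grußien [12] showed that PAC solves fewer languages than singleton arc consistency, which deletes the failed values and repeats. Kozik [18] proved that the latter solves every finite language of bounded width.

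**Peeking at several variables.** Suppose that we peek at $k$ variables at once. With $k=0$ this is arc consistency, with $k=1$ it is PAC, and with $k=n$ it is exhaustive search. How large must $k$ be, as a function of $n$, for a given language? In the terminology of [22], we are asking for the worst-case size of a smallest strong backdoor to arc consistency in an unsatisfiable instance.

Our main result is that for finite languages there are only two answers: a constant, or $\Theta(n)$. Growth such as $\log n$ or $\sqrt n$ does not occur. The constant case holds exactly when the language has a certain chain of operations, which we call a *switching chain*, and this condition is decidable. The same languages are exactly those whose unsatisfiable instances have obstructions with cycle cutsets of bounded size.

The closest earlier result that we know of is the gap between bounded and linear *width* for finite languages [4, 2]; see also [1, Section 3.1]. The lower bound there comes from linear equations, so it says nothing about languages of bounded width. Our dividing line runs through the class of bounded width, and even through the languages with a majority polymorphism. Our lower bound comes from a pumping argument. Together, the two gaps classify the optimal search trees of binary backtracking with arc consistency over finite languages: their worst-case size is constant, linear, or exponential.

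The pumping argument also applies to $\omega$-categorical languages of bounded width, and we show that the width assumption cannot be dropped in general. It can be dropped for temporal languages, that is, those first-order definable in $(\mathbb Q,<)$. For each $k\ge1$ we describe syntactically the temporal languages solved with $k$ peeks. The case $k=1$ shows exactly how far PAC reaches beyond the point algebra.

We also study robustness. The 2008 preprint of [8] stated that solvability by PAC is preserved by primitive positive expansions; the revised version omits the case of projections. We show that this case is false: one such expansion can raise the number of peeks from $1$ to any given $k$. On the other hand, no primitive positive construction turns a bounded number of peeks into an unbounded one.

## 2 Preliminaries

We mostly use the notation of [8].

**Structures and instances.** All structures are relational and have finite signatures. An *instance* of $\mathrm{CSP}(\mathbf B)$ is a finite structure $\mathbf A$ with the signature of $\mathbf B$. Its elements are *variables*, the tuples in its relations are *constraints*, and a homomorphism $\mathbf A\to\mathbf B$ is a *solution*. A *polymorphism* is a homomorphism $\mathbf B^n\to\mathbf B$.

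**pp-constructions.** A *pp-formula* is built from atoms, including equalities, by conjunction and existential quantification. A *pp-power* of $\mathbf B$ is a structure with universe $B^d$ whose relations, viewed as relations on $B$, are pp-definable in $\mathbf B$. We say that $\mathbf B$ *pp-constructs* every structure that is homomorphically equivalent to one of its pp-powers [6].

**Categoricity.** We count finite structures as $\omega$-categorical. If $\mathbf B$ is $\omega$-categorical, then $\mathrm{Aut}(\mathbf B)$ has finitely many orbits on $B^w$ for each $w$. Hence there are finitely many pp-definable relations of each arity.

**Width.** A structure $\mathbf B$ has *bounded width* if there is a $w$ with the following property: every unsatisfiable instance receives a homomorphism from an unsatisfiable instance that has a tree decomposition with bags of size at most $w$. For $\omega$-categorical $\mathbf B$, this is equivalent to solvability by Datalog [14, 10].

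An *$\ell$-strategy* for $\mathbf A$ is a nonempty family of partial homomorphisms to $\mathbf B$, with domains of size at most $\ell$, that is closed under restriction. In addition, each member defined on fewer than $\ell$ variables must extend within the family to any further variable.

**Fact 1.** *Let $\mathbf B$ be a finite structure of maximum arity $r$.*

(a) *If $\mathbf B$ has bounded width, then one can take $w=\max(3,r)$* [3], *and singleton arc consistency rejects every unsatisfiable instance* [18].

(b) *If $\mathbf B$ does not have bounded width, then for some prime $p$ there is a map from the polymorphisms of $\mathbf B$ to the operations $\sum c_ix_i$ over $\mathbb Z_p$ with $\sum c_i=1$ that preserves arities and all identities of the form $f(x_{i_1},\dots,x_{i_s})=g(x_{j_1},\dots,x_{j_t})$* ([4], [5, Theorem 47], [6]).

(c) *If $\mathbf B$ does not have bounded width, then there is an $\varepsilon>0$ such that, for all large $n$, some unsatisfiable instance with at most $n$ variables has an $\lceil\varepsilon n\rceil$-strategy* ([2]; see [1, Section 3.1]).

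## 3 Arc Consistency

The structure $\wp(\mathbf B)$ has the nonempty subsets of $B$ as its elements. For a symbol $R$ of arity $r$, its relation consists of the tuples $(\pi_1S,\dots,\pi_rS)$ with $\emptyset\ne S\subseteq R^{\mathbf B}$. We call $S$ a *witness* for this tuple.

A *labelling* of $\mathbf A$ is a homomorphism $h:\mathbf A\to\wp(\mathbf B)$. For $\omega$-categorical $\mathbf B$, arc consistency rejects exactly the instances that have no labelling [8]. We say that $h$ is *sharp* on $X\subseteq A$ if $h(x)$ is a singleton for all $x\in X$, and we then identify $h(x)$ with its element.

Three simple facts will be used freely. The solutions are the labellings that are sharp everywhere. A nonempty set of solutions gives a labelling by projection to each variable. A homomorphism $\mathbf B\to\mathbf B'$, in particular an automorphism, maps labellings to labellings and preserves sharpness.

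The *incidence multigraph* of an instance joins each constraint to each of its variables, once per occurrence. A *cycle cutset* [13] is a set of variables whose deletion leaves this multigraph a forest. The next lemma is the usual unravelling behind tree duality [14], carried out with some variables held fixed.

**Lemma 2.** *Let $\mathbf B$ be $\omega$-categorical, let $\mathbf A$ be an instance, and let $Y\subseteq A$. There are an instance $\mathbf A^Y$ with cycle cutset $Y$ and a homomorphism $e:\mathbf A^Y\to\mathbf A$ fixing $Y$ pointwise, such that a map $Y\to B$ extends to a solution of $\mathbf A^Y$ if and only if it extends to a labelling of $\mathbf A$.*

**Proof.** For $z\in A\setminus Y$ we define pp-formulas $\phi_z^t(w)$, which have the elements of $Y$ as further free variables. Let $\phi_z^0$ be true. For a constraint $\gamma=R(c_1,\dots,c_r)$ put
$$\theta_\gamma^t\;=\;R(w_1,\dots,w_r)\wedge\bigwedge_{j:\,c_j\notin Y}\phi^t_{c_j}(w_j).$$
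Here $w_j=c_j$ if $c_j\in Y$, and the other $w_j$ are distinct fresh variables. Let $\phi_z^{t+1}(w)$ be the conjunction, over all $\gamma$ and $i$ with $c_i=z$, of $\theta^t_\gamma$ with $w_i$ renamed to $w$ and the other fresh variables existentially quantified.

The defined relations decrease with $t$. By $\omega$-categoricity we can fix $t$ such that $\phi_z^{t+1}$ and $\phi_z^t$ are equivalent for all $z$. Let $\psi$ be the conjunction of all $\theta^t_\gamma$, with all fresh variables quantified. Rename the bound variables apart, and let $\mathbf A^Y$ be the instance formed by $Y$ and the variables and atoms of $\psi$. Then $Y$ is a cycle cutset, and $e$ sends each fresh variable to the variable that it replaced.

Suppose that $a:Y\to B$ extends to a labelling $h$. By induction on $s$, each $b\in h(z)$ satisfies $\phi_z^s$ under $a$. Hence $a$ satisfies $\psi$.

Conversely, suppose that $a$ satisfies $\psi$. Put $h(y)=\{a(y)\}$ for $y\in Y$, and for $z\notin Y$ let $h(z)$ be the set defined by $\phi_z^t$ under $a$. For a constraint $\gamma$ as above, let $S=R^{\mathbf B}\cap\prod_jh(c_j)$. By $\psi$, the set $S$ is nonempty. Since $\phi_z^t$ implies $\phi_z^{t+1}$, we have $\pi_iS=h(c_i)$ for all $i$. A variable outside $Y$ that occurs in no constraint has label $B$. So $h$ is a labelling. $\Box$

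## 4 Peeking at $k$ Variables

**Definition 3.** A set $X\subseteq A$ *refutes* $\mathbf A$ if no labelling of $\mathbf A$ is sharp on $X$. For unsatisfiable $\mathbf A$, let $\mathrm{pk}(\mathbf A)$ be the least size of a refuting set. We say that *$k$-PAC decides* $\mathrm{CSP}(\mathbf B)$ if $\mathrm{pk}(\mathbf A)\le k$ for every unsatisfiable instance $\mathbf A$. The least such $k$, or $\infty$ if there is none, is the *peek number* of $\mathbf B$.

No set refutes a satisfiable instance, and $A$ refutes every unsatisfiable $\mathbf A$. The cases $k=0$ and $k=1$ are arc consistency and PAC. For $\omega$-categorical $\mathbf B$, the procedure of [8] extends to $k$-PAC: run arc consistency once for each $k$-tuple of variables and each orbit of $k$-tuples of values. These $O(n^k)$ runs are independent, and each uses linear space.

**Definition 4.** Let $p_{\mathbf B}(n)$ be the maximum of $\mathrm{pk}(\mathbf A)$ over the unsatisfiable instances with at most $n$ variables, or $0$ if there are none. We say that $\mathbf B$ *needs linearly many peeks* if for every $m$ there is an unsatisfiable instance $\mathbf A_m$ with $O(m)$ variables and constraints such that $\mathrm{pk}(\mathbf A_m)\ge m$. In this case $p_{\mathbf B}(n)=\Theta(n)$.

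If $g:\mathbf A'\to\mathbf A$ is a homomorphism and $X$ refutes $\mathbf A'$, then $g(X)$ refutes $\mathbf A$. Hence $\mathrm{pk}(\mathbf A)\le\mathrm{pk}(\mathbf A')$ whenever $\mathbf A'$ is unsatisfiable.

**Proposition 5.** *Let $\mathbf B$ be $\omega$-categorical and let $\mathbf A$ be unsatisfiable. Then $\mathrm{pk}(\mathbf A)\le k$ if and only if $\mathbf A'\to\mathbf A$ for some unsatisfiable $\mathbf A'$ with a cycle cutset of size at most $k$.*

**Proof.** If $X$ refutes $\mathbf A$, take $\mathbf A'=\mathbf A^X$. For the converse, it suffices to show that a cycle cutset $X$ of an unsatisfiable $\mathbf A'$ refutes $\mathbf A'$. Suppose that some labelling is sharp on $X$. Traverse each tree of the remaining forest from a root. At each constraint, choose a tuple from its witness that agrees with the value already given to its parent, if it has one. This produces a solution, a contradiction. $\Box$

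Let $\mathrm{Near}(\wp(\mathbf B)^n)$ be the substructure of $\wp(\mathbf B)^n$ induced on the tuples in which *at most one* coordinate is not a singleton. Call a family of labellings *disjoint* if each variable fails to be sharp in at most one of them.

**Lemma 6.** *If an unsatisfiable instance $\mathbf A$ has $m$ disjoint labellings, then $\mathrm{pk}(\mathbf A)\ge m$ and $\mathbf A\to\mathrm{Near}(\wp(\mathbf B)^m)$.*

**Proof.** Given fewer than $m$ variables, one of the labellings is sharp on all of them. The product of the labellings is the required homomorphism. $\Box$

## 5 Algebraic Characterization

In this section we characterize the languages of finite peek number and prove the dichotomy.

**Definition 7.** A *switching chain* for $\mathbf B$ is a sequence of homomorphisms $f_1,\dots,f_m:\mathbf B\times\wp(\mathbf B)\times\mathbf B\to\mathbf B$ such that, for all $x,y\in B$,
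$$\begin{aligned}
f_1(x,\{x\},y)&=f_1(x,\{x\},x), &&\text{(S1)}\\
f_i(x,\{y\},y)&=f_{i+1}(x,\{x\},y)\quad\text{for }1\le i<m, &&\text{(S2)}\\
f_m(x,\{y\},y)&=f_m(y,\{y\},y). &&\text{(S3)}
\end{aligned}$$

**Theorem 8.** *For a finite structure $\mathbf B$, the following are equivalent.*

1. *$k$-PAC decides $\mathrm{CSP}(\mathbf B)$ for some $k$.*
2. *$p_{\mathbf B}(n)=o(n)$.*
3. *$\mathrm{Near}(\wp(\mathbf B)^n)\to\mathbf B$ for some $n\ge1$.*
4. *$\mathbf B$ has a switching chain.*

*If these conditions fail, then $\mathbf B$ needs linearly many peeks.*

Condition 3 is a counterpart of the characterization of PAC in [8], which requires, for all $n$, a homomorphism on the tuples with at least one singleton. It also resembles the characterization of finite duality by tolerant powers [19]. The linking identity (S2) is modelled on directed Jónsson terms [16].

**Theorem 9.** *Let $\mathbf B$ be an $\omega$-categorical structure of bounded width. Then $k$-PAC decides $\mathrm{CSP}(\mathbf B)$ for some $k$ if and only if, for some $n\geq 1$, all finite substructures of $\mathrm{Near}(\wp(\mathbf B)^n)$ are homomorphic to $\mathbf B$. Otherwise, $\mathbf B$ needs linearly many peeks.*

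Both proofs rest on one construction. A *segment* is an instance with two distinguished $w$-tuples of variables, its *left end* and its *right end*. The ends may overlap and may contain repetitions. The concatenation $\mathbf C\mathbf D$ is obtained from the disjoint union by identifying the right end of $\mathbf C$ with the left end of $\mathbf D$, entry by entry. A solution of $\mathbf C\mathbf D$ is thus a pair of solutions that agree on the identified ends, and likewise for labellings. We write $\mathbf C^{(m)}$ for the concatenation of $m$ copies of $\mathbf C$.

**Definition 10.** Let $G$ be a subgroup of $\mathrm{Aut}(\mathbf B)$. A *$G$-pump* consists of segments $\mathbf L,\mathbf C,\mathbf M$ and $G$-orbits $O,O'\subseteq B^w$ such that:

- (P1) $\mathbf L\mathbf C^{(m)}\mathbf M$ is unsatisfiable for all $m\ge1$;
- (P2) $\mathbf L$ has a solution with right end in $O$, and $\mathbf C$ has one with both ends in $O$;
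- (P3) $\mathbf M$ has a solution with left end in $O'$, and $\mathbf C$ has one with both ends in $O'$;
- (P4) $\mathbf C$ has a labelling that is sharp on both ends, with left end in $O$ and right end in $O'$.

A labelling can therefore switch from $O$ to $O'$ inside any copy of $\mathbf C$ at which we do not peek.

**Lemma 11.** *If $\mathbf B$ has a $G$-pump, then $\mathbf L\mathbf C^{(m)}\mathbf M$ has $m$ disjoint labellings. In particular, $\mathbf B$ needs linearly many peeks.*

**Proof.** For the $i$th labelling, use (P2) on $\mathbf L$ and the first $i-1$ copies of $\mathbf C$, use (P4) on the $i$th copy, and use (P3) on the rest. Going from left to right, compose each part with an element of $G$ so that it agrees with the preceding part on their common end. A variable that is not sharp lies in the $i$th copy and in neither of its ends. So the labellings are disjoint, and Lemma 6 applies. $\Box$

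The main step is to extract a pump from an instance that needs many peeks, however large that instance is.

**Lemma 12.** *Let $\mathbf B$ be $\omega$-categorical and of bounded width, and let $G\le\mathrm{Aut}(\mathbf B)$ have finitely many orbits on each power of $B$. If the peek number of $\mathbf B$ is infinite, then $\mathbf B$ has a $G$-pump.*

**Proof.** Let $w$ witness bounded width, and let $q$ be the number of $G$-orbits on $B^w$. By Ramsey's theorem, choose $N$ such that every colouring of the pairs from $\{1,\dots,N\}$ with $q^22^q$ colours has a homogeneous set of size five.

Take an unsatisfiable $\mathbf A$ with $\mathrm{pk}(\mathbf A)\ge w4^N$. Passing to an unsatisfiable homomorphic preimage does not decrease $\mathrm{pk}$. We may therefore assume that $\mathbf A$ has a tree decomposition with nonempty bags of size at most $w$. We take its tree $T$ to be rooted, with at most two children per node, and write $T(z)$ for the subtree rooted at $z$.

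*A minimal refutation.* Consider the sets of nodes that are closed under least common ancestors and whose bags together refute $\mathbf A$. The set of all nodes is one. Let $Z$ be a minimal one; then $|Z|\ge4^N$. Under the ancestor relation, $Z$ is itself a rooted tree with at most two children per node.

Call $y\in Z$ *removable* if it has at most one child in $Z$. Then $Z\setminus\{y\}$ is still closed under least common ancestors. By minimality, some labelling of $\mathbf A$ is sharp on all bags of $Z\setminus\{y\}$.

Since $|Z|\ge 2^{2N}$, the tree $Z$ has a downward path $z_1,z_1',z_2,z_2',\dots,z_N',z_{N+1}$. If $z_i'$ has one child in $Z$, let $y_i=z_i'$. Otherwise, let $y_i$ be a leaf of $Z$ in the subtree of the child other than $z_{i+1}$. In either case $y_i$ is removable. Let $h_i$ be a labelling that is sharp on the bags of $Z\setminus\{y_i\}$.

*Cutting into segments.* Put
$$T_0=(T\setminus T(z_1))\cup\{z_1\},\qquad T_i=(T(z_i)\setminus T(z_{i+1}))\cup\{z_{i+1}\}\ \ (1\le i\le N),\qquad T_{N+1}=T(z_{N+1}).$$
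The node $y_i$ lies in $T_i$ and in no other $T_j$. Let $\mathbf A_i$ be the substructure induced on the union of the bags of $T_i$, and let $Y_i$ be the union of the bags of $Z\cap T_i$. Let $\bar x_i$ be a $w$-tuple listing the bag of $z_i$. Define $\mathbf D_i$ to be the instance $\mathbf A_i^{Y_i}$ of Lemma 2, with left end $\bar x_i$ and right end $\bar x_{i+1}$. The left end of $\mathbf D_0$ and the right end of $\mathbf D_{N+1}$ are arbitrary. We record two properties.

(i) *The instance $\mathbf D_0\cdots\mathbf D_{N+1}$ is unsatisfiable.* By Lemma 2, a solution would give labellings of the $\mathbf A_i$ that are sharp on the $Y_i$, with consecutive ones agreeing on their common end. A variable shared by $\mathbf A_i$ and $\mathbf A_j$, where $i<j$, lies in the bags of all of $z_{i+1},\dots,z_j$. So these labellings agree wherever they overlap. Each constraint lies in some $\mathbf A_i$, so their union is a labelling of $\mathbf A$ that is sharp on all bags of $Z$. This contradicts the choice of $Z$.

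(ii) *Each $\mathbf D_j$ has a labelling that agrees with $h_i$ on those of $\bar x_j,\bar x_{j+1}$ that are defined. If $j\ne i$, it has a solution that does so.* The labelling is $h_i\circ e$. If $j\ne i$, then $h_i$ is sharp on $Y_j$, and Lemma 2 gives the solution. Note also that every $h_i$ is sharp on every $\bar x_j$.

*Finding a repeatable segment.* Let $P_i\subseteq B^w$ be the set of values that solutions of $\mathbf D_0\cdots\mathbf D_{i-1}$ take on the right end. It is a union of $G$-orbits. Colour each pair $i<j$ from $\{1,\dots,N\}$ by
$$\bigl(\text{orbit of }h_j(\bar x_i),\ \ \text{orbit of }h_i(\bar x_j),\ \ P_i\bigr).$$
Let $i_1<\dots<i_5$ be homogeneous, with colour $(O,O',P)$, and put
$$\mathbf L=\mathbf D_0\cdots\mathbf D_{i_2-1},\qquad \mathbf C=\mathbf D_{i_2}\cdots\mathbf D_{i_4-1},\qquad \mathbf M=\mathbf D_{i_4}\cdots\mathbf D_{N+1}.$$
The ends of $\mathbf C$ are $\bar x_{i_2}$ and $\bar x_{i_4}$. Property (ii) gives (P2) from $h_{i_5}$, (P3) from $h_{i_1}$, and (P4) from $h_{i_3}$.

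Finally, $P_{i_2}=P_{i_4}=P$, so the solutions of $\mathbf L$ and those of $\mathbf L\mathbf C$ take the same set of values on the right end. By induction, the same holds for every $\mathbf L\mathbf C^{(m)}$. Since $\mathbf L\mathbf C\mathbf M$ is unsatisfiable by (i), we obtain (P1). $\Box$

**Proof** (Theorem 9). Suppose that $k$-PAC decides $\mathrm{CSP}(\mathbf B)$. The projections are $k+1$ disjoint labellings of any finite substructure of $\mathrm{Near}(\wp(\mathbf B)^{k+1})$. By Lemma 6, such a substructure is satisfiable. This direction uses no assumption on $\mathbf B$.

If the peek number is infinite, apply Lemma 12 with $G=\mathrm{Aut}(\mathbf B)$. By Lemmas 11 and 6, $\mathbf B$ needs linearly many peeks, and for each $n$ some unsatisfiable instance maps to $\mathrm{Near}(\wp(\mathbf B)^n)$. Its image induces a finite substructure that is not homomorphic to $\mathbf B$. $\Box$

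**Proof** (Theorem 8). The implication $1\Rightarrow2$ is trivial, and $1\Rightarrow3$ was just shown.

$(3\Rightarrow4)$: Given $g:\mathrm{Near}(\wp(\mathbf B)^n)\to\mathbf B$, put
$$f_i(x,S,y)=g(\{y\},\dots,\{y\},S,\{x\},\dots,\{x\}),$$
with $S$ in position $i$. Then $f_1,\dots,f_n$ is a switching chain.

$(4\Rightarrow1)$: Let $f_1,\dots,f_m$ be a switching chain. We first show that $\mathbf B$ has bounded width. If not, take $p$ and the map from Fact 1(b). The operation
$$(x,s_1,\dots,s_p,y)\mapsto f_i(x,\{s_1,\dots,s_p\},y)$$
is a polymorphism that is symmetric in $s_1,\dots,s_p$. Its image therefore has the form $a_ix+c_i(s_1+\dots+s_p)+b_iy$, with $a_i+b_i=1$. The middle term vanishes when all $s_j$ are equal. Now (S1) gives $b_1=0$, (S2) gives $b_i=b_{i+1}$, and (S3) gives $a_m=0$. This contradicts $a_m+b_m=1$.

By Lemma 12, it remains to show that there is no $G$-pump for the trivial group $G$. Suppose that there is one, with $O=\{\bar a\}$ and $O'=\{\bar b\}$. Let $u$, $v$ and $h$ be the maps on $\mathbf C$ given by (P2), (P3) and (P4), respectively. On the $i$th copy of $\mathbf C$ in $\mathbf L\mathbf C^{(m)}\mathbf M$, use the solution
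$$z\mapsto f_i(u(z),h(z),v(z)).$$
The $j$th entry of its left end is $f_i(a_j,\{a_j\},b_j)$, and that of its right end is $f_i(a_j,\{b_j\},b_j)$. By (S2), consecutive copies agree.

On $\mathbf L$, use the solution from (P2) followed by the endomorphism $x\mapsto f_1(x,\{x\},x)$. On $\mathbf M$, use the solution from (P3) followed by $y\mapsto f_m(y,\{y\},y)$. By (S1) and (S3), these agree with the first and last copies of $\mathbf C$. We have built a solution of $\mathbf L\mathbf C^{(m)}\mathbf M$, contrary to (P1).

Finally, suppose that 4 fails. We show that $\mathbf B$ needs linearly many peeks, which also proves $2\Rightarrow4$. Index the entries of the ends by the pairs $(x,y)\in B^2$, and take the following segments.

- $\mathbf L=\mathbf B$, whose right end has entries $x$.
- $\mathbf C=\mathbf B\times\wp(\mathbf B)\times\mathbf B$, whose left end has entries $(x,\{x\},y)$ and whose right end has entries $(x,\{y\},y)$.
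- $\mathbf M=\mathbf B$, whose left end has entries $y$.

A solution of $\mathbf L\mathbf C^{(m)}\mathbf M$ restricts to a switching chain, so (P1) holds. Let $G$ be trivial, and let $O$ and $O'$ consist of the tuples with entries $x$ and $y$, respectively. The identity on $\mathbf B$ and the first and third projections of $\mathbf C$ give (P2) and (P3). The second projection gives (P4). Lemma 11 completes the proof. $\Box$

**Corollary 13.** *Given a finite structure $\mathbf B$, one can decide whether $k$-PAC decides $\mathrm{CSP}(\mathbf B)$ for some $k$, and if so compute such a $k$.*

**Proof.** If the binary operations $f_i(x,\{x\},y)$ and $f_j(x,\{x\},y)$ coincide for some $i<j$, then $f_i,\dots,f_{j-1}$ can be deleted from a switching chain. So it suffices to search for chains of length at most $|B|^{|B|^2}$. If one exists, there is no pump for the trivial group. The proof of Lemma 12 then bounds the peek number by $w4^N$, which is computable by Fact 1(a). $\Box$

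The width assumption in Theorem 9 cannot be omitted.

**Example 14.** Henson [15] constructed infinitely many finite tournaments, none of which embeds in another. Choose $\mathbf T_1,\mathbf T_2,\dots$ among them, with increasing sizes $s_j\ge3$ such that $s_{j+1}/s_j\to\infty$. There is an $\omega$-categorical digraph $\mathbf B$ whose unsatisfiable instances are those containing a loop, a 2-cycle, or some $\mathbf T_j$ [15]. The vertices of such a subgraph refute the instance, so $p_{\mathbf B}(s_{j+1}-1)\le s_j$. Any unsatisfiable instance that maps to $\mathbf T_j$ contains $\mathbf T_j$, so Proposition 5 gives $\mathrm{pk}(\mathbf T_j)\ge s_j-2$. Thus $p_{\mathbf B}$ is neither bounded nor $\Theta(n)$.

## 6 Backtracking

We now let the choice of variables depend on earlier values, as in backtracking search that maintains arc consistency [21]. Let $\mathbf B$ be finite.

A *search tree* for $\mathbf A$ is a binary tree in which each inner node branches into $x=b$ and $x\ne b$, for some variable $x$ and value $b$. The decisions above a node leave a list of permitted values for each variable. At each leaf, arc consistency must fail on these lists; that is, no labelling may have all its labels inside the lists. Let $s_{\mathbf B}(n)$ be the maximum, over unsatisfiable instances with at most $n$ variables, of the least number of leaves in a search tree.

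**Theorem 15.** *Let $\mathbf B$ be a finite structure.*

1. *If $\mathbf B$ has a switching chain, then $s_{\mathbf B}(n)=O(1)$.*
2. *If $\mathbf B$ has bounded width but no switching chain, then $s_{\mathbf B}(n)=\Theta(n)$.*
3. *If $\mathbf B$ does not have bounded width, then $s_{\mathbf B}(n)=2^{\Theta(n)}$.*

**Proof.** Trying all assignments to a refuting set $X$ gives a search tree with at most $|B|^{|X|}$ leaves. Conversely, the branching variables of a search tree form a refuting set, since a labelling that is sharp on them would respect the lists at some leaf. Hence
$$p_{\mathbf B}(n)\le s_{\mathbf B}(n)\le|B|^{p_{\mathbf B}(n)}.$$
With Theorem 8, this gives case 1, the lower bound in case 2, and the upper bound in case 3.

Suppose that $\mathbf B$ has bounded width. Singleton arc consistency repeatedly deletes a value $b$ of a variable $x$ when arc consistency fails on the current lists with $x=b$. By Fact 1(a), some list eventually becomes empty. Each deletion is a branching whose child $x=b$ is a leaf, so we obtain a tree with at most $|B|n+1$ leaves.

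For the lower bound in case 3 we adapt the size-width argument of [7]. Let $r$ be the maximum arity, and let $\ell\ge r$. We claim that if all members of an $\ell$-strategy $H$ respect the lists at a node, then the subtree at that node has at least $2^{\ell-r}$ leaves. By Fact 1(c), this suffices.

We use induction on the subtree; the case $\ell=r$ is trivial. The sets $h(x)=\{c: (x\mapsto c)\in H\}$ form a labelling inside the lists. So the node is not a leaf; let it branch on $x$. If all of $h(x)$ is permitted at one child, apply the induction hypothesis to $H$ at that child. Otherwise each child permits some $c\in h(x)$, and
$$\{g:\ |\mathrm{dom}\,g|\le\ell-1,\ \ g\cup\{x\mapsto c\}\in H\}$$
is an $(\ell-1)$-strategy respecting the lists of that child. Each child then contributes at least $2^{\ell-1-r}$ leaves. $\Box$

## 7 Robustness

In this section we show that having a finite peek number is preserved by pp-constructions, and we determine how much the number can grow.

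**Theorem 16.** *Suppose that $\mathbf B$ pp-constructs a structure $\mathbf B'$ of maximum arity $r$. If $k$-PAC decides $\mathrm{CSP}(\mathbf B)$, then $kr$-PAC decides $\mathrm{CSP}(\mathbf B')$. If $\mathbf B'$ needs linearly many peeks, then so does $\mathbf B$.*

**Proof.** Homomorphically equivalent structures give the same refuting sets. So assume that $\mathbf B'$ is a pp-power with universe $B^d$, and let $\mathbf A'$ be an unsatisfiable instance of $\mathrm{CSP}(\mathbf B')$. Replace each variable by $d$ coordinate variables. Replace each constraint by the atoms of its pp-definition, with fresh auxiliary variables for the quantified ones. Then identify the variables that are related by equalities. The resulting instance $\mathbf A$ is unsatisfiable, and its size is linear in that of $\mathbf A'$. It suffices to show that $\mathrm{pk}(\mathbf A')\le r\cdot\mathrm{pk}(\mathbf A)$.

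Let $X$ refute $\mathbf A$, and choose for each element of $X$ one of the variables identified to form it. If this is a coordinate of $x\in A'$, put $x$ into $X'$. If it is an auxiliary variable of a constraint, put all variables of that constraint into $X'$. Then $|X'|\le r|X|$.

Suppose that a labelling $h'$ of $\mathbf A'$ is sharp on $X'$. Label the $i$th coordinate of $x$ by $\pi_ih'(x)$. For each constraint, take a witness $S$, extend each tuple of $S$ in one way to the auxiliary variables, and label these by projection. Variables related by an equality get the same label, so we obtain a labelling of $\mathbf A$. If $h'$ is sharp on all variables of a constraint, then $|S|=1$, and its auxiliary variables are sharp too. So the labelling is sharp on $X$, a contradiction. $\Box$

The factor $r$ cannot be improved. The relation $N$ below also occurs in the examples of [12].

**Theorem 17.** *For every $k\ge2$ there is a finite structure that is solved by PAC and whose expansion by one pp-definable $k$-ary relation has peek number exactly $k$.*

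**Proof.** Let $D=\{0,1,-1\}$ and $W=D^k\setminus\{(0,\dots,0)\}$. Let $\mathbf B$ have universe $D\cup W$ and the binary relations
$$N=\{(d,-d):d\in D\},\qquad P_i=\{(\bar t,t_i):\bar t\in W\}\quad(1\le i\le k).$$

Let $\mathbf A$ be an instance that no set of at most one variable refutes. Ignore variables that occur in no constraint. Since $\mathbf A$ has a labelling, no variable is required to lie in both $D$ and $W$. Form a signed graph whose vertices are the $D$-variables and the pairs $(u,i)$, where $u$ is a $W$-variable and $1\le i\le k$. A constraint $P_i(u,x)$ gives a positive edge between $(u,i)$ and $x$. A constraint $N(x,y)$ gives a negative edge. Call a component *balanced* if its vertices can be given values $\pm1$ that are equal along positive edges and opposite along negative ones.

For a $W$-variable $u$, take a labelling $h$ with $h(u)=\{\bar t\}$, and choose $i$ with $t_i\ne0$. Give each vertex $(u',j)$ the label $\pi_jh(u')$. Labels are equal along positive edges and negated along negative ones. The label of $(u,i)$ is $\{t_i\}$, so its component is balanced.

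Now assign consistent values $\pm1$ on the balanced components and $0$ elsewhere. Each $W$-variable $u$ receives a nonzero tuple from $(u,1),\dots,(u,k)$, and we obtain a solution. So PAC decides $\mathrm{CSP}(\mathbf B)$.

The formula $\exists u\,\bigwedge_iP_i(u,x_i)$ defines $W$ as a $k$-ary relation. By Theorem 16, the expansion has peek number at most $k$. The instance
$$W(x_1,\dots,x_k)\wedge N(x_1,x_1)\wedge\dots\wedge N(x_k,x_k)$$
is unsatisfiable. Labelling one variable by $\{1,-1\}$ and the others by $\{0\}$ gives $k$ disjoint labellings. By Lemma 6, the peek number is at least $k$. $\Box$

## 8 Tractability by $k$-PAC

**Majority operations.** Finite structures preserved by the dual discriminator or by a median are solved by PAC [8]. Both operations are majority operations. A majority polymorphism alone, however, gives no sublinear bound on the number of peeks.

**Example 18.** Let $\mathbf B$ have universe $B=\{0,1,+,-\}$, the unary relations $\{0\}$ and $\{1\}$, and
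$$N=\{(0,0),(1,1),(+,-),(-,+)\},\qquad E=B^2\setminus\{(1,0)\}.$$
Consider the ternary operation that returns a repeated argument if there is one, and otherwise its first argument in $\{+,-\}$. It commutes with exchanging $+$ and $-$, so it preserves $N$. It returns $0$ or $1$ only when that value is repeated, so it preserves $E$. Thus it is a majority polymorphism.

Take the instance with $x_0=1$, $x_{m+1}=0$, the constraints $E(x_i,x_{i+1})$ for $0\le i\le m$, and the constraints $N(x_i,x_i)$ for $1\le i\le m$. It is unsatisfiable. For $1\le i\le m$, label $x_i$ by $\{+,-\}$, the earlier variables by $\{1\}$, and the later ones by $\{0\}$. These are $m$ disjoint labellings, so $\mathbf B$ needs linearly many peeks.

**Temporal languages.** A *temporal language* is a structure with universe $\mathbb Q$ whose relations are first-order definable in $(\mathbb Q,<)$. If it has a constant endomorphism, then only constraints with empty relations can make an instance unsatisfiable, and arc consistency suffices.

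For a nonempty set $X$ of variables, let $\mathrm{NAE}(X)$ state that they are not all equal. A *negative clause* is a disjunction $\mathrm{NAE}(X_1)\vee\dots\vee\mathrm{NAE}(X_j)$. A relation is *$k$-negative* if it is defined by a conjunction of inequalities $x\le y$ and negative clauses with at most $k$ disjuncts. It is *negative* if it is $k$-negative for some $k$. Constraints of this kind were studied by Koubarakis [17], and we borrow the name from [9].

**Theorem 19.** *Let $\mathbf B$ be a temporal language without a constant endomorphism, and let $k\ge1$. Then $k$-PAC decides $\mathrm{CSP}(\mathbf B)$ if and only if every relation of $\mathbf B$ is $k$-negative. If some relation of $\mathbf B$ is not negative, then $\mathbf B$ needs linearly many peeks.*

For example, the point algebra $(\mathbb Q,\le,\ne)$ is still solved by PAC after adding not-all-equal relations. Adding $x\ne y\vee u\ne v$ gives peek number two. Adding $x=y\Rightarrow y=z$ makes linearly many peeks necessary.

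A relation is *Ord-Horn* [20] if it is defined by a conjunction of clauses $x_1\ne y_1\vee\dots\vee x_j\ne y_j\vee u\le v$, where the last disjunct is optional. We use the following result of Bodirsky and Rydval [11, Theorem 1.2 and Section 6]. If a temporal language has no constant endomorphism, then either all its relations are Ord-Horn, or it pp-constructs $(\{0,1\};\text{1-in-3})$ or $(\mathbb Q;R_{\min})$. Here $R_{\min}(x,y,z)$ is the relation $y<x\vee z<x$.

The *blocks* of a tuple are its maximal sets of coordinates with equal entries. We first prove a lemma for the Ord-Horn case.

**Lemma 20.** *Let $\mathbf B$ be a temporal language whose relations are Ord-Horn and not all negative. There is a segment $\mathbf C$, whose ends are single variables, with the following properties.*

1. *The pairs of values that solutions take on the ends form a relation $\rho\in\{<,\le,=\}$.*
2. *For all $b>b'$, some labelling has left end $\{b\}$ and right end $\{b'\}$.*

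**Proof.** Among the relations obtained from those of $\mathbf B$ by identifying coordinates, let $R$ be one of least arity that is not negative. It is nonempty and Ord-Horn. We may use it in instances as a constraint with repeated variables.

No two coordinates are equal throughout $R$, since otherwise $R$ would be negative by minimality. So the inequalities valid in $R$ form a partial order $\preceq$ on its coordinates. *Every injective tuple that respects $\preceq$ lies in $R$.* Indeed, such a tuple satisfies each Ord-Horn clause that has a disequality between distinct variables, and the remaining clauses amount to inequalities valid in $R$.

Since $R$ is not negative, some $\bar t\notin R$ satisfies all inequalities and negative clauses valid in $R$. Then some $\bar s\in R$ is constant on every block of $\bar t$, and $\bar t$ is not injective. Choose distinct coordinates $x,y$ with $t_x=t_y$, and let $R'$ be obtained from $R$ by identifying them. By minimality, $R'$ is negative. It contains $\bar s$, so $\bar t$ satisfies all negative clauses valid in $R'$. Hence some inequality $u\le v$ is valid in $R'$ although $t_u>t_v$.

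Let $\mathbf F$ be the segment consisting of one $R$-constraint with $x$ and $y$ identified, with left end $u$ and right end $v$. Its solutions define on the ends a nonempty temporal relation contained in $\le$. This is our $\rho$.

Let $Z$ be the block of $\bar t$ containing $x$ and $y$. Break the ties in every other block along a linear extension of $\preceq$, preserving all strict inequalities, and rescale so that $\bar t$ has integer entries. Put $I=(t_x-\frac13,t_x+\frac13)$. Replacing the entries in $Z$ by distinct points of $I$ that respect $\preceq$ always gives a tuple of $R$. These tuples witness a labelling $g$ of $\mathbf F$ that is $I$ on $Z$ and $\{t_j\}$ at every other coordinate $j$. At most one of $u,v$ lies in $Z$.

By applying automorphisms, it suffices to prove property 2 for a single pair $b>b'$.

Suppose that $\rho$ is $<$ or $\le$. Take $\mathbf C=\mathbf F^{(3)}$, which again defines $\rho$, and put $b=t_u-\frac13$ and $b'=t_v+\frac13$. Label the middle copy by $g$. Label the first copy using all solutions with left end $b$ and right end in $g(u)$. Label the last copy using all solutions with left end in $g(v)$ and right end $b'$. As $\rho$ contains $<$, these labellings agree on the common ends.

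Suppose that $\rho$ is $=$. If $u,v\notin Z$, take $\mathbf C=\mathbf F$. Otherwise, glue two copies of $\mathbf F$ at the end that lies in $Z$, and let the two copies of the other end be the ends of $\mathbf C$. Label one copy by $g$. Label the other by the image of $g$ under an order automorphism that fixes $I$ pointwise and moves the value of the other end. The ends of $\mathbf C$ get distinct values, and we call the one with the larger value the left end. $\Box$

**Proof** (Theorem 19). We distinguish three cases.

*Case 1: all relations are $k$-negative.* Let $\mathbf A$ be unsatisfiable, and consider the digraph of all inequalities in the definitions of its constraints. Give its strongly connected components distinct values in a topological order. This satisfies all the inequalities. So it violates a clause $\mathrm{NAE}(X_1)\vee\dots\vee\mathrm{NAE}(X_j)$ of some constraint, where $j\le k$, and each $X_i$ lies within one component.

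We claim that one variable from each $X_i$ refutes $\mathbf A$. Suppose that a labelling has $h(x)=\{b\}$. Along any path from $x$, all values in the labels are at least $b$. Along any path to $x$, they are at most $b$. So $h$ equals $\{b\}$ on the whole component of $x$. If $h$ is sharp on the chosen variables, every tuple in the witness of our constraint therefore violates the clause, which is impossible.

*Case 2: some relation $R$ is negative but not $k$-negative.* Choose $\bar t\notin R$, with integer entries, that satisfies all inequalities and all negative clauses with at most $k$ disjuncts that are valid in $R$. Let $\mathbf A$ consist of one $R$-constraint with one variable for each block of $\bar t$. The tuple $\bar t$ violates a negative clause valid in $R$, and so does every tuple that is constant on its blocks. Hence $\mathbf A$ is unsatisfiable.

Let $J$ be a set of at most $k$ blocks. By the choice of $\bar t$, some $\bar s\in R$ is constant on each block in $J$. Consider all tuples that agree with $\bar t$ on the blocks in $J$, and whose entries in each other block lie in $(t_i-\frac13,t_i+\frac13)$ and are ordered as in $\bar s$, including ties. They satisfy the inequalities valid in $R$, because $\bar t$ and $\bar s$ do. They satisfy its negative clauses, because two of their entries are equal only if the corresponding entries of $\bar s$ are. So they lie in $R$.

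These tuples witness a labelling of $\mathbf A$ that is sharp on $J$ and assigns the full interval to each other block. Thus $\mathrm{pk}(\mathbf A)>k$.

*Case 3: some relation is not negative.* We show that $\mathbf B$ needs linearly many peeks. The structure $(\{0,1\};\text{1-in-3})$ does not have bounded width, so it needs linearly many peeks by the proof of Theorem 8.

For $(\mathbb Q;R_{\min})$, take the constraints $R_{\min}(x_i,x_i,x_{i+1})$ with indices modulo $m\ge2$. They say that $x_{i+1}<x_i$, so they are unsatisfiable. For each $i$, give decreasing values to $x_{i+1},x_{i+2},\dots,x_{i-1}$. Label $x_i$ by the set of all rationals below the value of $x_{i-1}$. This gives $m$ disjoint labellings.

By Theorem 16 and the quoted result of [11], we may now assume that all relations of $\mathbf B$ are Ord-Horn. Take $\mathbf C$ and $\rho$ from Lemma 20.

If $\rho$ is $<$, identify the two ends of $\mathbf C^{(m)}$, where $m\ge2$. The result is unsatisfiable. For each $i$, use solutions on all copies except the $i$th, and property 2 on the $i$th. This gives $m$ disjoint labellings.

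Otherwise $\rho$ is $\le$ or $=$. Since $\mathbf B$ has no constant endomorphism, it has a nonempty relation $S$ without a constant tuple. Fix $\bar s\in S$. Take the constraint $S(x_1,\dots,x_r)$, and attach a copy of $\mathbf C^{(m)}$ from $x_a$ to $x_b$ for all $a\ne b$ such that $(s_a,s_b)\in\rho$ or $s_a>s_b$. These chains force $x_1=\dots=x_r$, so the instance is unsatisfiable.

For the $i$th labelling, assign $\bar s$ to $x_1,\dots,x_r$. In the chain from $x_a$ to $x_b$, use solutions with both ends $s_a$ before the $i$th copy, and solutions with both ends $s_b$ after it. On the $i$th copy, use a solution or a labelling from Lemma 20 with ends $s_a$ and $s_b$. These $m$ labellings are disjoint.

Each of the instances has size $O(m)$, so Lemma 6 completes the proof. $\Box$
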